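# THE UNAVOIDABLE LOGARITHM IN SQUARE-ROOT FIELDS AND TARGET MAPS ON SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

Target maps for self-scaled programming are built from a square root of the inverse barrier Hessian, which may be rotated freely from point to point. We ask how slowly such a square root can be made to vary. The Hessian has a dimension-free relative Lipschitz constant, from the Thompson metric to the operator norm, but its square roots do not. If $r\ge3$ is the largest rank of an irreducible factor of the cone, every measurable square-root field has constant at least $\frac2\pi\ln r-O(\ln\ln r)$. The leading term is sharp, and so is the order of the correction if the image space may be infinite dimensional. Analogous results hold for arbitrary measurable factorizations of positive definite matrices. As an application we find, to leading order, the least worst-case defect of the Nesterov–Todd direction in the Newton equation of a data-independent target map, over problems with a straight central path.

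AMS (MOS) Subject classification: primary 90C25, 15A23; secondary 90C51, 17C20, 65F35

Key words and phrases: Symmetric cones, square-root field, target map, Nesterov–Todd direction, Cholesky factorization, triangular truncation, metric cotype.

**Contents**

1. Introduction
2. A Sensitivity Analysis of the Principal Square Root
3. Optimal Square-Root Fields and the Target Framework
4. Proof of Lemma 3.1
5. Proof of Lemma 3.2
6. Proof of Lemma 3.3

## 1 Introduction

In linear programming, weighted analytic centers and primal-dual search directions both come from the map $(x,s)\mapsto Xs$, where $X=\operatorname{diag}(x)$. Tunçel [16] and Hauser [5, 6] carried this construction to symmetric cones by replacing $X$ with a square root of the inverse barrier Hessian. Such a square root is determined only up to an orthogonal factor, or *gauge*, that may depend on the point. For a given problem and barrier parameter, Hauser [6] constructed a gauge in which the Nesterov–Todd (NT) direction is an exact Newton direction.

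That gauge cancels an unwanted rotation along one vector field. We ask how far the rotation can be reduced in all directions at once. In other words, *how well conditioned can a square-root field be?*

Let $E$ be a Euclidean Jordan algebra with unit $e$ and open symmetric cone $K$, see [4]. Write $J(h)$ for multiplication by $h$, and $P(x)=2J(x)^2-J(x^2)$. Every self-scaled barrier on $K$ has the form $F=c_0-\sum c_i\ln\det x_i$, summed over the irreducible factors [7]. We use the inner product $\sum c_i\operatorname{tr}(a_i\circ b_i)$, so that $F'(x)=-x^{-1}$ and $F''(x)=P(x)^{-1}$.

A *problem* consists of a subspace $L$ and points $x_0,s_0\in K$. Its primal-dual strictly feasible domain is
$$\mathcal F=(K\cap(x_0+L))\times(K\cap(s_0+L^\perp)).$$
The central point $z_\mu\in\mathcal F$ is defined by $s=\mu x^{-1}$. The scaling point $w\in K$ of $z=(x,s)$ is defined by $P(w)s=x$. For $\mu\geq0$, the NT direction [12] is the solution $d_\mu(z)=(d_x,d_s)$ of
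$$P(w)^{-1}d_x+d_s=\mu x^{-1}-s,\qquad d_x\in L,\quad d_s\in L^\perp.\tag{1.1}$$
The target framework of [6] uses a Euclidean space $V$ with $\dim V=\dim E$, a vector $e_V\in V$, and operator fields $X(z),S(z):E\to V$ with
$$X^*X=P(x),\qquad S=XP(w)^{-1},\qquad Xx^{-1}=e_V.\tag{1.2}$$
The associated *target map* is $\gamma(z)=X(z)s$.

We measure perturbations in the Thompson metric
$$\operatorname{dist}(x,y)=\min\{\varepsilon\ge0: e^{-\varepsilon}x\preceq y\preceq e^{\varepsilon}x\},$$
which extends componentwise relative error from the orthant to $K$. The long-step theory of [12] rests on dimension-free Hessian estimates of the type
$$\operatorname{dist}(x,y)\le\varepsilon\quad\Longrightarrow\quad e^{-2\varepsilon}P(x)\preceq P(y)\preceq e^{2\varepsilon}P(x).\tag{1.3}$$
Let $r$ be the largest rank of an irreducible factor of $K$. For $3\le D\le\infty$ put
$$K_D=\{x\in K:\operatorname{dist}(x,e)\le D\},\qquad \rho=\min\{r,D\}.$$
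We assume $r\ge3$ throughout.

A *square-root field* is a Borel map $x\mapsto X(x)$ from $K_D$ to the linear maps $E\to V$, such that $X(x)^*X(x)=P(x)$. Here $V$ may be any separable real Hilbert space. The *modulus* and the *condition number* of the field are
$$\omega_X(\varepsilon)=\sup_{\substack{x,y\in K_D\\ \operatorname{dist}(x,y)\le\varepsilon}}\ \sup_{a\ne0}\frac{\|(X(y)-X(x))a\|}{\|X(x)a\|},\qquad
\kappa(X)=\limsup_{\varepsilon\downarrow0}\frac{\omega_X(\varepsilon)}{\varepsilon}.\tag{1.4}$$
For the cone $S^n_{++}$ of real positive definite matrices we also consider *factor fields*. These are Borel maps $x\mapsto W(x)$, with $W(x):\mathbb R^n\to V$ and $W(x)^*W(x)=x$. Formula (1.4) applies to them as well. The matrix square root and the transposed Cholesky factor, with or without pivoting, are examples.

On the orthant, $\operatorname{diag}(x)$ has condition number 1 in every dimension. In contrast, Theorem 3.4 shows that
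$$\inf_X\kappa(X)=\frac2\pi\ln\rho+O(\ln\ln\rho).$$
For factor fields the constant is $1/\pi$ (Corollary 3.6). On the whole cone, and with infinite dimensional $V$ allowed, the correction is negative and of exact order $\ln\ln r$ as $r\to\infty$.

Theorem 3.5 treats finite perturbations. For fixed $\varepsilon$ and large $\rho$, every field has modulus at least $\sqrt2-o(1)$. Theorem 3.7 returns to the NT direction. It shows that if a $C^1$ gauge is chosen independently of the problem data, then the Newton equation fails, on some problem, by an amount that grows like $\ln\rho$. All of these are statements about sensitivity, and we claim no lower bound on iteration counts.

The closest earlier work concerns particular factors. Logarithmic bounds for the relative perturbation of the Cholesky factor in the spectral norm were obtained by Drmač–Omladič–Veselić [2] and Edelman–Mascarenhas [3], and for the matrix square root by Mathias [9]. The logarithm is still carried along in applications, see Reeves [13]. It comes from triangular truncation, see Kwapień–Pełczyński [8], whose norm is asymptotically $\frac1\pi\ln n$ by Angelos–Cowen–Narayan [1]. Section 2 adapts these upper bounds to Jordan algebras. We know of no earlier lower bound of logarithmic order that covers every choice of factor.

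Such a bound cannot be read off at one point, since the rotation can be cancelled at any prescribed point. Our proof starts from a unipotent matrix that is nearly orthogonal and turns some vector through a large angle. A well-conditioned gauge would have to undo this rotation. We show that, given enough spare coordinates, no slowly varying function on the unipotent group can do so. The argument borrows two ideas: the metric cotype inequality of Mendel–Naor [10], and the use of bounded products of elementary matrices in Shalom's work on property (T) [14]. The forms that we need are proved in Section 4.

## 2 A Sensitivity Analysis of the Principal Square Root

The letter $C$ denotes an absolute constant that may change from line to line. We put
$$\beta(m)=\frac2\pi\ln m+2 .$$
Let $|h|=\|J(h)\|$ be the largest absolute value of an eigenvalue of $h\in E$. At a point $x\in K$ we write $\hat h=P(x)^{-1/2}h$ and $|h|_x=|\hat h|$. The fundamental formula $P(x+h)=P(x)^{1/2}P(e+\hat h)P(x)^{1/2}$ gives (1.3), and also
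$$P'(x)[h]=2P(x)^{1/2}J(\hat h)P(x)^{1/2}.\tag{2.1}$$
Suppose that $X$ is $C^1$ and $\dim V=\dim E$. Then $O=XP(x)^{-1/2}$ is orthogonal, and differentiating $X^*X=P(x)$ shows that
$$X'[h]X^{-1}=OJ(\hat h)O^*+A[h],\qquad A[h]^*=-A[h].\tag{2.2}$$
The first term has norm $|h|_x$. Only the norm of the *rotation rate* $A$ depends on the gauge.

**Lemma 2.1.** *Every square-root field satisfies $\omega_X(\varepsilon)\le\kappa(X)e^\varepsilon(e^\varepsilon-1)$. If $X$ is $C^1$, then*
$$\kappa(X)=\sup\{\|X'(x)[h]P(x)^{-1/2}\|:x\in K_D,\ |h|_x\le1\}.$$
*The same holds for factor fields, with $x^{-1/2}$ in place of $P(x)^{-1/2}$.*

*Proof.* Let $\operatorname{dist}(x,y)\le\varepsilon$ and $x_t=x+t(y-x)$ for $0\le t\le1$. This segment lies in the convex set $K_D$. Scaling $x$ to $e$ and diagonalizing $y$ shows that
$$\operatorname{dist}(x,x_t)\le\varepsilon,\qquad |y-x|_{x_t}\le e^\varepsilon-1.\tag{2.3}$$
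By (1.3), $\|X(x_t)a\|\le e^\varepsilon\|X(x)a\|$. Cut the segment into $k$ equal pieces. The endpoints of each piece are at distance at most $(1+o(1))(e^\varepsilon-1)/k$. Summing the increments of $X$ and letting $k\to\infty$ proves the first claim.

For a $C^1$ field, integration along the segment proves the same inequality with the displayed supremum in place of $\kappa(X)$. Hence $\kappa(X)$ is at most this supremum. Difference quotients give the converse. The proof for factor fields is identical. $\square$

For a self-adjoint operator $N$ with spectral projections $\Pi_a$, and a function $\phi$, write $\phi_N(T)=\sum_{a,b}\phi(a-b)\Pi_aT\Pi_b$.

**Lemma 2.2.** *Let $m\ge1$.*

*i) If $N$ has integer eigenvalues and $\|N\|\le m$, then $\|\operatorname{sgn}_N(T)\|\le\beta(m)\|T\|$.*

*ii) If $\|N\|\le m/2$, then $\|\tanh_N(T)\|\le\beta(m)\|T\|$.*

*Proof.* For $\phi(\tau)=\sin(t\tau)$ we have $2i\,\phi_N(T)=e^{itN}Te^{-itN}-e^{-itN}Te^{itN}$. Therefore $\|\phi_N(T)\|\le\min\{1,2t\|N\|\}\|T\|$. We insert this into
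$$\operatorname{sgn}\tau=\frac1\pi\int_0^\pi\sin(t\tau)\cot\frac t2\,dt\quad(\tau\in\mathbb Z),\qquad
\tanh\tau=\int_0^\infty\frac{\sin(t\tau)}{\sinh(\pi t/2)}\,dt.$$
The first formula gives the bound $\frac2\pi(1+\ln(2\pi m))$. The second gives $\frac2\pi(1+\ln m)+\int_1^\infty dt/\sinh(\pi t/2)$. Both are smaller than $\beta(m)$. $\square$

**Lemma 2.3.** *On $K_D$, the principal root $X(x)=P(x)^{1/2}$ satisfies*
$$\|A[h]\|\le\beta(\rho)|h|_x,\qquad\kappa(X)\le1+\beta(\rho).$$
*If $\varepsilon\le1$ and $\vartheta=\beta(\rho)(e^\varepsilon-1)\le\pi$, then $\omega_X(\varepsilon)\le2\sin(\vartheta/2)+C\varepsilon$. For $K=S^n_{++}$, the factor field $x^{1/2}$ has condition number at most $(1+\beta(\rho))/2$.*

*Proof.* We may treat each irreducible factor separately, so let $K$ be irreducible of rank $r'\le r$. Let $x$ have eigenvalues $\lambda_i$ and Peirce spaces $E_{ik}$. The operator $X$ acts on $E_{ik}$ as multiplication by $\sqrt{\lambda_i\lambda_k}$.

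By (2.1), $X'X+XX'=2XJ(\hat h)X$. Solving this equation in an eigenbasis of $X$ gives
$$A[h]=\tanh_N(J(\hat h)),\qquad N=\tfrac12\ln X.$$
Since $\|N\|\le D/2$, we obtain $\|A[h]\|\le\beta(D)|h|_x$.

By the Peirce multiplication rules, $J(\hat h)$ connects two Peirce spaces only if they share an index. In $A[h]$, its block from $E_{jk}$ to $E_{ik}$ is multiplied by
$$\frac{\sqrt{\lambda_i}-\sqrt{\lambda_j}}{\sqrt{\lambda_i}+\sqrt{\lambda_j}}.\tag{2.4}$$
Take independent exponential random variables with rates $\sqrt{\lambda_i}$, and let $p_i$ be the position of the $i$-th one in decreasing order. Then (2.4) equals $\mathbb E\operatorname{sgn}(p_i-p_j)$. Hence $A[h]=\mathbb E\operatorname{sgn}_{N'}(J(\hat h))$, where $N'$ acts on $E_{ik}$ as $p_i+p_k-r'-1$. This gives $\|A[h]\|\le\beta(r)|h|_x$. The bound on $\kappa(X)$ follows from (2.2) and Lemma 2.1.

Along the segment in (2.3), $\Gamma(t)=X(x_t)X(x)^{-1}$ solves $\Gamma'=(J_t+A_t)\Gamma$. Here $\|J_t\|\le e^\varepsilon-1$, and $A_t$ is skew with $\|A_t\|\le\vartheta$. Let $\Omega$ be the orthogonal flow given by $\Omega'=A_t\Omega$ and $\Omega(0)=I$. It moves unit vectors along the sphere with speed at most $\vartheta$, so $\|\Omega(1)-I\|\le2\sin(\vartheta/2)$. Gronwall's inequality for $\Omega^{-1}\Gamma$ gives $\|\Gamma(1)-\Omega(1)\|\le C\varepsilon$. This proves the bound on $\omega_X$.

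Finally, in an eigenbasis of $x$, the $(i,j)$ entry of $(x^{1/2})'[h]x^{-1/2}$ is $\hat h_{ij}/2$ times one plus (2.4). The same two arguments apply. $\square$

We shall also use *restriction*. Let $\iota:E_0\to E$ be an injective Jordan homomorphism, where $E_0$ is simple with unit $e_0$. Then $\iota$ is a multiple of an isometry. The map $x\mapsto\tilde x=\iota(x)+e-\iota(e_0)$ does not increase distances, sends $e_0$ to $e$, and satisfies $P(\tilde x)\iota=\iota P(x)$. Thus $x\mapsto X(\tilde x)\iota/\|\iota\|$ is a square-root field for $E_0$, with modulus at most $\omega_X$. Factor fields restrict in the same way through $x\mapsto x\oplus I$.

By the classification in [4], a simple algebra of rank $r'\ge4$ consists of the Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$. It therefore contains the algebra $S^{r'}$ of real symmetric matrices, and it embeds in $S^{4r'}$.

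## 3 Optimal Square-Root Fields and the Target Framework

Let $\mathcal N_n$ be the group of real lower triangular $n\times n$ matrices with unit diagonal. We order the standard basis of $\mathbb R^m\otimes\mathbb R^q$ lexicographically, with priority to the first index. The second index runs over $0,\dots,q-1$, and $e_{ij}$ denotes a matrix unit.

The first lemma concerns a matrix $\hat u$ that may be far from the identity. It says that, after a small random perturbation, $\hat u$ cannot rotate any vector in any unitary representation by an appreciable phase.

**Lemma 3.1.** *Let $1/\eta$ be a positive integer, and put $d=\eta^{-6}$, $o=2d+1$ and $q=4d+2$. Let $u\in\mathcal N_m$ satisfy $\|u^{\pm1}\|\le2$, and put*
$$\hat u=u\otimes e_{00}+u^{-1}\otimes e_{oo}+I\otimes(I-e_{00}-e_{oo})\in\mathcal N_{mq}.$$
*There is a finitely supported probability measure on $\{g\in\mathcal N_{mq}:\|g^{\pm1}-I\|\le3\eta\}$ with the following property. Let $v,v'$ be independent, each a product of $N\geq1$ independent samples. For every unitary representation $R$ of $\mathcal N_{mq}$ and every unit vector $f$, there is $c\in[0,1]$ such that*
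$$\big|\mathbb E\langle R(v\hat uv')f,f\rangle-c\big|\le84N^{-1/2}.$$

The proof is given in Section 4.

**Lemma 3.2.** *Let $K=S^n_{++}$ with $n\ge3$, and let $D\ge6n\ln n$. Let $\Xi$ be a factor field on $K_D$ and $p=1$, or a square-root field on $K_D$ and $p=2$. If*
$$0<\varepsilon\le\frac1{24},\qquad 0\le\theta\le\min\Big\{\frac\pi2,\ \frac{p\varepsilon}{\pi}\ln(n\varepsilon^{36})\Big\},$$
*then $\omega_\Xi(\varepsilon)\ge2\sin(\theta/2)-C\varepsilon$.*

Section 5 deduces this from Lemma 3.1. We have not tried to optimize the exponent 36.

**Lemma 3.3.** *For $n\ge3$ there is a smooth factor field $W$ on all of $S^n_{++}$, with infinite dimensional $V$, such that*
$$\kappa(W)\le\frac1\pi(\ln n-\ln\ln n)+C.$$

The construction is given in Section 6.

**Theorem 3.4 (Optimal Condition Number).** *There is an absolute constant $C$ such that the following hold whenever $r\ge3$ and $3\le D\le\infty$.*

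*i) Every square-root field on $K_D$ satisfies*
$$\kappa(X)\ge\frac2\pi\ln\rho-C\ln\ln\rho.$$

*ii) The principal root satisfies $\kappa(X)\le\frac2\pi\ln\rho+3$.*

*iii) There is a smooth square-root field on all of $K$, with $V$ allowed to be infinite dimensional, such that $\kappa(X)\le\frac2\pi(\ln r-\ln\ln r)+C$.*

*Proof.* For i) we may assume that $\rho$ is large, since bounded values are covered by increasing $C$. Put
$$n=\lfloor\rho/(6\ln\rho)\rfloor.\tag{3.1}$$
Then $n\le r$ and $6n\ln n\le D$, so Lemma 3.2 applies to a restriction of $X$ to $S^n_{++}$. Choose
$$\varepsilon=(\ln\rho)^{-2},\qquad\theta=\frac{2\varepsilon}\pi\ln(n\varepsilon^{36}).$$
We have $0\le\theta\le1/\ln\rho$, so $\theta^3\le\varepsilon$ and $2\sin(\theta/2)\ge\theta-\varepsilon$. Lemmas 2.1 and 3.2 give
$$\kappa(X)\ge\frac{\theta-C\varepsilon}{e^\varepsilon(e^\varepsilon-1)}\ge\frac2\pi(\ln\rho-73\ln\ln\rho)-C.$$

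Part ii) is contained in Lemma 2.3.

For iii), take $W$ from Lemma 3.3 with $n=4r$. For $Y\in S^{4r}$ put $X(x)Y=W(x)YW(x)^*$, regarded as a Hilbert–Schmidt operator. Then $\|X(x)Y\|^2=\operatorname{tr}(YxYx)$, so $X$ is a square-root field. The product rule gives $\kappa(X)\le2\kappa(W)$.

Restrict this field to each irreducible factor of $K$ of rank at least 4. On the other factors use the principal root, whose condition number is at most $1+\beta(3)$. The direct sum of these fields has the required property. $\square$

**Theorem 3.5 (Finite Perturbations).** *For every fixed $t>0$,*
$$\inf_X\ \omega_X\Big(\frac t{\ln\rho}\Big)\longrightarrow2\sin\min\Big\{\frac t\pi,\frac\pi4\Big\}\qquad(\rho\to\infty).$$
*The infimum is over all square-root fields on $K_D$, with arbitrary separable $V$. For $t\le\pi^2/4$, the principal root attains the limit.*

*Proof.* Apply Lemma 3.2 with $n$ as in (3.1), with $\varepsilon=t/\ln\rho$, and with the largest admissible $\theta$. This $\theta$ tends to $\min\{2t/\pi,\pi/2\}$, which proves the lower bound.

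For $t\le\pi^2/4$, the upper bound follows from Lemma 2.3. For larger $t$, partition $K_D$ into countably many Borel cells, so small that the quotient in (1.4) for the principal root is at most 1 within each cell. Let $V$ be the orthogonal sum of one copy of $E$ for each cell. Let $X(x)$ be the principal root, placed in the copy that belongs to the cell of $x$. By (1.3), $\omega_X(\varepsilon)\le(1+e^{2\varepsilon})^{1/2}$, which tends to $\sqrt2$. $\square$

**Corollary 3.6 (Matrix Factorizations).** *Let $K=S^n_{++}$ with $n\geq 3$, so that $\rho=\min\{n,D\}$.*

*i) Every factor field on $K_D$ has $\kappa(W)\ge\frac1\pi\ln\rho-C\ln\ln\rho$. The field $x^{1/2}$ has $\kappa\le\frac1\pi\ln\rho+\frac32$.*

*ii) Let $\sigma$ be a norm-Borel map from the positive invertible operators on real $\ell^2$ to the bounded operators, with $\sigma(x)^*\sigma(x)=x$. Then, for every $\varepsilon>0$,*
$$\sup_{\operatorname{dist}(x,y)\le\varepsilon}\|(\sigma(y)-\sigma(x))x^{-1/2}\|\ge\sqrt2.$$
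*In particular, no choice of factor is uniformly continuous in this relative sense.*

*Proof.* For i), repeat the proof of Theorem 3.4 i) with $p=1$, and use Lemma 2.3.

For ii), fix $0<\varepsilon'\le\min\{\varepsilon,1/24\}$. Restrict $\sigma$ to operators $x\oplus I$ with $x\in S^n_{++}$, and to vectors in $\mathbb R^n$. For large $n$, Lemma 3.2 applies with $\theta=\pi/2$ and gives the lower bound $\sqrt2-C\varepsilon'$. Let $\varepsilon'\to0$. $\square$

We now turn to target maps. Call $(X,S)$ a *universal pair* if it is $C^1$ and satisfies (1.2) on all of $K\times K$, with $\dim V=\dim E$. Such a pair supplies a target map for every problem at once, as $\operatorname{diag}(x)$ does for linear programming. Given a problem and $\mu\ge0$, define the *Newton defect* at the central point $z_1$ by
$$\Delta_\mu=\limsup_{\mathcal F\ni z\to z_1}\frac{\|\gamma'(z)d_\mu(z)-(\mu e_V-\gamma(z))\|}{\|\gamma(z)-e_V\|}.$$
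The denominator is the usual proximity measure $\|P(x)^{1/2}s-e\|$, which does not depend on the gauge.

The defect vanishes for the standard pair of linear programming. It also vanishes for the fields of [6, Theorem 3.7], which are constructed for one problem and one $\mu>0$.

Call a problem *straight* if $\mu\mapsto z_\mu$ is affine. One full step along $d_0(z_1)$ then reaches an optimal solution. Let $\mathcal S_D$ be the set of straight problems for which the primal part of $z_1$ lies in $K_D$.

**Theorem 3.7 (NT and Universal Targets).** *Let $r\ge3$, $3\le D\le\infty$ and $\mu\ge0$. Every universal pair satisfies*
$$\sup_{\mathcal S_D}\Delta_\mu\ge|1-\mu|\Big(\frac1\pi\ln\rho-C\ln\ln\rho\Big).$$
*The universal pair defined by*
$$X=P(v)^{1/2}P(w)^{1/2},\qquad v=P(w)^{-1/2}x,\qquad e_V=e\tag{3.2}$$
*satisfies $\sup_{\mathcal S_D}\Delta_\mu\le|1-\mu|\big(\frac1\pi\ln\rho+1\big)$.*

The target map of (3.2) is $v^2$, the square of the symmetrically scaled point, compare Sturm–Zhang [15].

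*Proof.* We first express the defect through the rotation rate. For a direction $d=(d_x,d_s)$, put $\hat d_x=P(x)^{-1/2}d_x$ and $\hat d_s=P(x)^{1/2}d_s$. As in (2.2),
$$X'[d]X^{-1}=OJ(\hat d_x)O^*+A[\hat d_x,\hat d_s],$$
where $A$ is skew and depends linearly on the direction.

Put $y=P(x)^{1/2}s-e$. Then $\gamma-e_V=X(s-x^{-1})=Oy$, and
$$P(w)^{-1}=P(x)^{-1/2}P\big((e+y)^{1/2}\big)P(x)^{-1/2},\qquad P\big((e+y)^{1/2}\big)=I+J(y)+O(\|y\|^2).$$
Differentiating $Xx^{-1}=e_V$ gives $X'[d]x^{-1}=XP(x)^{-1}d_x$. For bounded $d$ and $z$ near $z_1$, it follows that
$$\begin{aligned}\gamma'[d]-(Sd_x+Xd_s)&=X'[d](s-x^{-1})-X\big(P(w)^{-1}-P(x)^{-1}\big)d_x\\&=A[\hat d_x,\hat d_s](\gamma-e_V)+O(\|y\|^2).\end{aligned}\tag{3.3}$$
The last step uses $J(\hat d_x)y=J(y)\hat d_x$.

In particular, $\gamma'(z_1)d=X(P(x)^{-1}d_x+d_s)$. This is injective on $L\times L^\perp$, so $\gamma|_{\mathcal F}$ is a local diffeomorphism at $z_1$. Hence $\gamma-e_V$ takes every direction as $z\to z_1$. For the NT direction, (1.1) gives $Sd_x+Xd_s=\mu e_V-\gamma$. Moreover $d_\mu(z_1)=(1-\mu)d_0(z_1)$. Thus (3.3) yields
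$$\Delta_\mu=|1-\mu|\,\|A[\hat d_x,\hat d_s]\|,\qquad d=d_0(z_1),\tag{3.4}$$
with $A$ evaluated at $z_1$. It remains to treat $\mu=0$.

Let $x\in K_D$, and let $c$ be an idempotent. The problem with $x_0=x$, $s_0=x^{-1}$ and $L=\mathbb R\,P(x)^{1/2}c$ has the central path
$$x_\mu=P(x)^{1/2}(e-c+\mu c),\qquad s_\mu=P(x)^{-1/2}\big(c+\mu(e-c)\big).$$
It is straight, and its direction $d_0(z_1)$ has scaled form $(-c,\,c-e)$. Replacing $c$ by $e-c$ gives a second straight problem, with the same $z_1$ and scaled direction $(c-e,\,-c)$. Subtracting the two directions, we get
$$\|A[e-2c,\,-(e-2c)]\|\le2\sup_{\mathcal S_D}\Delta_0 .$$

By the spectral theorem, every $\hat h$ with $|\hat h|\le1$ is a convex combination of elements $e-2c$. The same bound therefore holds for $A[\hat h,-\hat h]$. But this is the rotation rate of the square-root field $X_0(x)=X(x,x^{-1})$. Hence $\kappa(X_0)\le1+2\sup_{\mathcal S_D}\Delta_0$, and Theorem 3.4 gives the lower bound.

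For (3.2), the conditions (1.2) follow from the fundamental formula and from $v^{-1}=P(w)^{1/2}x^{-1}$. At $z_1$ we have $v=e$ and $w=x$. The derivative of $P(v)^{1/2}$ is self-adjoint, so $A$ is the rotation rate of the principal root in the direction $w'[d]$. Differentiating $P(w)s=x$ gives $P(x)^{-1/2}w'[d]=(\hat d_x-\hat d_s)/2$.

For a straight problem, $z_1+d_0(z_1)$ lies in the closure of $\mathcal F$. Together with $\hat d_x+\hat d_s=-e$, this implies $-e\preceq\hat d_x\preceq0$, and hence $|\hat d_x-\hat d_s|\le1$. Lemma 2.3 and (3.4) now give $\Delta_0\le\beta(\rho)/2$. $\square$

## 4 Proof of Lemma 3.1

We begin with the Hilbert space case of metric cotype [10], in a form suited to representations.

**Lemma 4.1.** *Let $U_1,\dots,U_d$ be commuting unitary operators, and let $j$ be a positive integer with $j^2\le d$. Let $\sigma_1,\dots,\sigma_d$ be independent, with values $-1,0,1$ taken with probabilities $\frac14,\frac12,\frac14$. Then, for every vector $f$,*
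$$\frac1d\sum_{l=1}^d\|U_l^jf-f\|^2\le4\,\mathbb E\|U_1^{\sigma_1}\cdots U_d^{\sigma_d}f-f\|^2.$$

*Proof.* By the joint spectral theorem it suffices to take $U_l=e^{i\phi_l}$ and $f=1$. Put $s_l=\sin^2(\phi_l/2)$ and $\Sigma=\sum s_l$. Since $\sin^2(j\phi_l/2)\le\min\{1,ds_l\}$, the left side is at most $4\min\{1,\Sigma\}$. The expectation on the right equals
$$2\Big(1-\prod_l(1-s_l)\Big)\ge2(1-e^{-\Sigma})\ge\min\{1,\Sigma\}.\qquad\square$$

*Proof of Lemma 3.1.* For $i\ne j$ put $G_{ij}(B)=I+B\otimes e_{ij}$. This matrix belongs to $\mathcal N_{mq}$ in either of two cases:

- $B$ is strictly lower triangular;
- $B$ is lower triangular and $i>j$.

Write $[g,h]=ghg^{-1}h^{-1}$. For distinct $i,j,l$ we have the Steinberg relation
$$[G_{il}(B),G_{lj}(B')]=G_{ij}(BB').\tag{4.1}$$
Multiplication of $2\times2$ block matrices gives Whitehead's identity
$$\hat u=G_{o0}(-u^{-1})\,G_{0o}(u-I)\,G_{o0}(I)\,G_{0o}(u^{-1}-I).\tag{4.2}$$

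Let $G_{ij}(B)$ be one of these four factors. Then $\{i,j\}=\{0,o\}$ and $\|B\|\le3$. For each of the $d$ indices $l=j+1,j+3,\dots,j+2d-1$, put
$$a_l=G_{i,l+1}(\eta B),\qquad b_l=G_{l+1,l}(\eta I),\qquad c_l=G_{lj}(\eta I).$$
All three belong to $\mathcal N_{mq}$. For $b_l$ and $c_l$ this is immediate. For $a_l$, either $j=0$ and $i=o>l+1$, or $j=o$ and $B$ is strictly lower triangular.

Since $\sqrt d=\eta^{-3}$, two applications of (4.1) give
$$G_{ij}(B)=\big[a_l,[b_l^{\sqrt d},c_l]\big]\qquad\text{for every }l.\tag{4.3}$$
The matrices $b_l$ involve disjoint pairs of indices. They therefore commute, and $b^\sigma=\prod_lb_l^{\sigma_l}$ satisfies $\|(b^\sigma)^{\pm1}-I\|\le\eta$ whenever all $|\sigma_l|\le1$.

Fix a unitary representation $R$ and an arbitrary vector $\psi$. The function $\ell(g)=\|R(g)\psi-\psi\|$ is subadditive and satisfies $\ell(g^{-1})=\ell(g)$. By (4.3),
$$\ell(G_{ij}(B))\le2\ell(a_l)+4\ell(b_l^{\sqrt d})+4\ell(c_l).$$
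We square, use the Cauchy–Schwarz inequality, average over $l$, and apply Lemma 4.1. With $l$ uniform, this gives
$$\ell(G_{ij}(B))^2\le36\big(\mathbb E\,\ell(a_l)^2+4\,\mathbb E\,\ell(b^\sigma)^2+\mathbb E\,\ell(c_l)^2\big).$$

Mix the laws of $a_l$, $b^\sigma$ and $c_l$ with weights $\frac16,\frac46,\frac16$. Let $\mathsf p_0$ be the average of these mixtures over the four factors in (4.2). Then
$$\ell(\hat u)^2\le16\cdot216\int\ell^2\,d\mathsf p_0 .$$
Let $\check{\mathsf p}_0$ be the image of $\mathsf p_0$ under inversion, and put $\mathsf p=\frac12\delta_I+\frac14\mathsf p_0+\frac14\check{\mathsf p}_0$. This measure has the required support and does not depend on $R$.

The operator $T=\int R(g)\,d\mathsf p(g)$ is self-adjoint, and $0\preceq T\preceq I$. Moreover $\int\ell^2d\mathsf p_0=4\langle(I-T)\psi,\psi\rangle$. We have thus shown that
$$\|R(\hat u)\psi-\psi\|^2\le13824\,\langle(I-T)\psi,\psi\rangle\qquad\text{for all }\psi.\tag{4.4}$$

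Now take $\psi=T^Nf$. Since $(1-t)t^{2N}\le1/(2N)$ on $[0,1]$, inequality (4.4) gives $\|R(\hat u)\psi-\psi\|\le84N^{-1/2}$. On the other hand,
$$\mathbb E\langle R(v\hat uv')f,f\rangle=\langle T^NR(\hat u)T^Nf,f\rangle=\langle R(\hat u)\psi,\psi\rangle.$$
The claim follows with $c=\|\psi\|^2$. $\square$

## 5 Proof of Lemma 3.2

The matrix $u$ comes from the classical extremal example for triangular truncation [8].

**Lemma 5.1.** *Let $k\ge3$, $0<\varepsilon\le1$ and $0\le\alpha\le\frac\varepsilon\pi(\ln k-1)$. There are $u\in\mathcal N_{2k}$ and a unit vector $\xi\in\mathbb C^{2k}$ such that*
$$\|u^{\pm1}\|\le e^{\varepsilon/2},\qquad\|u^T\xi-e^{i\alpha}\xi\|\le\varepsilon.$$

*Proof.* Let $\Theta$ be the $2\times2$ rotation through a right angle, and put
$$Z=\sum_{1\le b<a\le k}\frac{e_{ab}\otimes\Theta}{a-b}.\tag{5.1}$$
The symmetric and skew parts of this strictly lower triangular matrix are
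$$Z_+=\tfrac12\big[(a-b)^{-1}\big]\otimes\Theta,\qquad Z_-=\tfrac12\big[|a-b|^{-1}\big]\otimes\Theta,$$
where the bracketed matrices have zero diagonal. Hilbert's inequality gives $\|Z_+\|\le\pi/2$.

The Rayleigh quotient of $\frac12[|a-b|^{-1}]$ at the vector of ones is $\frac1k\sum_{j<k}(k-j)/j\ge\ln k-1$. Hence $-Z_-\xi=i\lambda\xi$ for some unit vector $\xi$ and some $\lambda\ge\ln k-1$.

Put $t=\alpha/\lambda\le\varepsilon/\pi$ and $u=\exp(tZ)$. Since $\exp(tZ_-)$ is orthogonal, variation of constants gives $\|u^{\pm1}\|\le e^{t\|Z_+\|}\le e^{\varepsilon/2}$, and also $\|u^T-\exp(-tZ_-)\|\le e^{\varepsilon/2}-1\le\varepsilon$. $\square$

*Proof of Lemma 3.2.* We first fix the parameters
$$b=\lceil1/\varepsilon\rceil,\qquad\eta=b^{-6},\qquad N=b^4,\qquad q=4b^{36}+2,\qquad k=\lfloor n/(2q)\rfloor.$$
There is an absolute $C_0$ with $2q\le C_0\varepsilon^{-36}$. If $n\varepsilon^{36}<3C_0$, then $\theta\le C\varepsilon$ and there is nothing to prove. Otherwise $k\ge3$ and $\ln k\ge\ln(n\varepsilon^{36})-C$. Put
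$$\varepsilon'=\varepsilon-12\varepsilon^2,\qquad\theta'=\min\Big\{\theta,\ \frac{p\varepsilon'}\pi(\ln k-1)\Big\}.$$
Since $\theta\le\pi/2$, we have $\theta'\ge\theta-C\varepsilon$. It is enough to prove the bound with $\theta'$ in place of $\theta$. By restriction we may now assume that $n=2kq$.

*A nearly orthogonal random matrix.* Take $u$ and $\xi$ from Lemma 5.1, with parameters $\varepsilon'$ and $\alpha=\theta'/p$. Let $h=v\hat uv'$ be the random matrix of Lemma 3.1. Since $N\eta\le\varepsilon^2$, the matrices $v,v'$ and their inverses lie within $e^{3\varepsilon^2}-1$ of $I$. Put $\zeta=\xi\otimes e_0$, where $e_0$ is the first basis vector of $\mathbb R^q$. Every value of $h$ satisfies
$$\|h^{\pm1}\|\le e^{\varepsilon'/2+6\varepsilon^2}=e^{\varepsilon/2},\qquad\|h^T\zeta-e^{i\alpha}\zeta\|\le C\varepsilon.\tag{5.2}$$

We complexify all spaces, which does not change operator norms. For $p=1$, put $\tau(g)a=g^Ta$ and $Y=\zeta$. For $p=2$, put $\tau(g)a=g^Tag$ and $Y=\zeta\zeta^T$. In both cases $Y$ is a unit vector, $\tau(gh)=\tau(h)\tau(g)$, and
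$$\|\tau(h)Y-e^{i\theta'}Y\|\le C\varepsilon.\tag{5.3}$$

*The gauge must follow the rotation.* For invertible $g$ with $gg^T\in K_D$, the map $U(g)=\Xi(gg^T)\tau(g)^{-1}$ is an isometry. Suppose that $x=gg^T$ and $y=ghh^Tg^T$ both lie in $K_D$. By (5.2), $\operatorname{dist}(x,y)\le\varepsilon$. Moreover
$$U(gh)\tau(h)Y-U(g)Y=(\Xi(y)-\Xi(x))\tau(g)^{-1}Y,$$
and the right side has norm at most $\omega_\Xi(\varepsilon)$. Together with (5.3), this gives
$$\|e^{i\theta'}U(gh)Y-U(g)Y\|\le\omega_\Xi(\varepsilon)+C\varepsilon.\tag{5.4}$$

*A representation built from the gauge.* Lebesgue measure on the subdiagonal entries is invariant under translations of $\mathcal N_n$. Put
$$\Lambda=\operatorname{diag}(1,n^{-3},\dots,n^{-3(n-1)}),\qquad\Phi=\{\nu\in\mathcal N_n:\|\nu-I\|\le\tfrac12\},\qquad\tilde g=\Lambda g\Lambda^{-1}.$$
Then $(R(g)\psi)(\nu)=\psi(\nu\tilde g)$ defines a unitary representation of $\mathcal N_n$ on $L^2(\mathcal N_n;V\otimes\mathbb C)$.

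For $\nu\in\Phi$, the eigenvalues of $\nu\Lambda^2\nu^T$ lie in $[n^{-6n},9/4]$. This matrix therefore belongs to $K_D$, and we can define a unit vector by
$$f(\nu)=|\Phi|^{-1/2}U(\nu\Lambda)Y\quad(\nu\in\Phi),\qquad f(\nu)=0\quad(\nu\notin\Phi).$$

The entries of $h$ are at most 2 in absolute value. Conjugation by $\Lambda$ multiplies the $j$-th subdiagonal by $n^{-3j}$. Hence $\|\tilde h-I\|\le4n^{-3}$, and $\nu\tilde h\in\Phi$ whenever $\|\nu-I\|\le\frac12-6n^{-3}$. These $\nu$ make up a fraction at least
$$(1-12n^{-3})^{n^2/2}\ge1-6/n$$
of $\Phi$. The sets $\Phi$ and $\Phi\tilde h^{-1}$ have equal measure, so their symmetric difference has measure at most $12|\Phi|/n$.

On the intersection of the two sets we apply (5.4) with $g=\nu\Lambda$, noting that $\nu\tilde h\Lambda=gh$. For every value of $h$ we obtain
$$\|e^{i\theta'}R(h)f-f\|^2\le(\omega_\Xi(\varepsilon)+C\varepsilon)^2+12/n.\tag{5.5}$$

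*Comparison with Lemma 3.1.* Since $\cos\theta'\ge0$ and $c\le1$, that lemma gives
$$\mathbb E\|e^{i\theta'}R(h)f-f\|^2\ge2-2c\cos\theta'-168N^{-1/2}\ge4\sin^2(\theta'/2)-168N^{-1/2}.\tag{5.6}$$
Both $1/n$ and $N^{-1/2}$ are at most $\varepsilon^2$. Combining (5.5) and (5.6) and taking square roots yields $2\sin(\theta'/2)\le\omega_\Xi(\varepsilon)+C\varepsilon$. $\square$

## 6 Proof of Lemma 3.3

The idea is to use a block Cholesky factorization and to replace the rotation inside each diagonal block by motion orthogonal to the range of $W$. That a larger ambient space permits such an exchange is familiar from the universal connections of Narasimhan–Ramanan [11]. We need an explicit version with a bound, which we obtain from square roots of Gaussian densities.

*Proof.* For $y\in S^b_{++}$, let $\varphi_y$ be the centered Gaussian density with covariance $y$. Define $G(y):\mathbb R^b\to L^2(\mathbb R^b)$ by
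$$(G(y)a)(z)=(a^Tz)\,\varphi_y(z)^{1/2}.$$
This map is smooth in $y$, and $G(y)^*G(y)=y$.

For a direction $k$, put $\hat k=y^{-1/2}ky^{-1/2}$, $\hat a=y^{1/2}a$ and $\zeta=y^{-1/2}z$. Differentiation gives
$$(G'(y)[k]a)(z)=\tfrac14(\hat a^T\zeta)\big(\zeta^T\hat k\zeta-\operatorname{tr}\hat k\big)\varphi_y(z)^{1/2}.$$
Since $\varphi^{1/2}(\varphi^{1/2})'=\varphi'/2$ and $\int zz^T\varphi_y\,dz=y$, we have
$$G(y)^*G'(y)[k]=k/2.\tag{6.1}$$
A standard Gaussian variable $t$ satisfies $\mathbb E(t^2-1)^2=2$ and $\mathbb E\,t^2(t^2-1)^2=10$. After diagonalizing $\hat k$, these moments give
$$\|G'(y)[k]a\|^2=\tfrac18\|\hat k\|_F^2\|\hat a\|^2+\tfrac12\|\hat k\hat a\|^2\le b\,\|\hat k\|^2\|\hat a\|^2.\tag{6.2}$$

Now put $b=\lceil\ln n\rceil$, and split the coordinates into $m=\lceil n/b\rceil$ consecutive blocks of size at most $b$. Every $x\in S^n_{++}$ factors uniquely and smoothly as $x=\nu y\nu^T$, where $\nu$ is block lower triangular with identity diagonal blocks and $y=y_1\oplus\dots\oplus y_m$. Define
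$$W(x)=\mathbf G(y)\nu^T,\qquad\mathbf G(y)=G(y_1)\oplus\dots\oplus G(y_m).$$
Then $W^*W=x$. With $g=\nu y^{1/2}$ we have $x=gg^T$, and $O=Wg^{-T}=\mathbf G(y)y^{-1/2}$ is an isometry.

Differentiate in a direction $h$ with $|h|_x\le1$. The matrix $H=g^{-1}hg^{-T}$ has norm at most 1, and
$$H=B+\hat k+B^T,\qquad B=y^{-1/2}\nu^{-1}\nu'y^{1/2},\qquad\hat k=y^{-1/2}y'y^{-1/2}.$$
Thus $B$ is the strictly block lower triangular part of $H$, and $\hat k$ is its block diagonal part. In particular $\|\hat k\|\le1$. The product rule gives
$$W'g^{-T}=\mathbf G'y^{-1/2}+OB^T.$$

We split this operator along the range of $O$ and its orthogonal complement. Let $N$ act as $j$ on the $j$-th block. By (6.1),
$$O^*W'g^{-T}=\tfrac12\hat k+B^T=\tfrac12\big(H-\operatorname{sgn}_N(H)\big).$$
By Lemma 2.2, this has norm at most $M=(1+\beta(m))/2$. By (6.2), the other component satisfies
$$\|(I-OO^*)W'g^{-T}\|=\|(I-OO^*)\mathbf G'y^{-1/2}\|\le\sqrt b.$$
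The two components have orthogonal ranges, and $g^{-T}$ differs from $x^{-1/2}$ by an orthogonal right factor. Lemma 2.1 therefore gives
$$\kappa(W)\le\sqrt{M^2+b}\le M+\frac b{2M}.$$
Finally, $M=\frac1\pi(\ln n-\ln\ln n)+O(1)$ and $b/M=O(1)$. $\square$

For comparison, the relative derivative of the Cholesky factor is triangular truncation with the diagonal halved. By (2.4), that of $x^{1/2}$ tends to the same operator as the ratios of successive eigenvalues tend to infinity. Testing on $Z+Z^T$, with $Z$ from (5.1), shows that on the whole cone both factors have condition number at least $\frac1\pi\ln n-C$. The field above thus improves on both by $\frac1\pi\ln\ln n-O(1)$, and by Corollary 3.6 no factor field gains more than a constant multiple of $\ln\ln n$. We do not know whether an unbounded gain is possible with square factors.

## References

[1] J.R. Angelos, C.C. Cowen and S.K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 170:117–135, 1992.

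[2] Z. Drmač, M. Omladič and K. Veselić. On the perturbation of the Cholesky factorization. *SIAM J. Matrix Anal. Appl.*, 15:1319–1332, 1994.

[3] A. Edelman and W.F. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numer. Linear Algebra Appl.*, 2:243–250, 1995.

[4] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[5] R.A. Hauser. *On Search Directions for Self-Scaled Conic Programming*. Ph.D. thesis, Cornell University, 2000.

[6] R.A. Hauser. The Nesterov–Todd direction and its relation to weighted analytic centers (final revised edition). Report, Oxford University Computing Laboratory, January 2003.

[7] R.A. Hauser and O. Güler. Self-scaled barrier functions on symmetric cones and their classification. *Found. Comput. Math.*, 2:121–143, 2002.

[8] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34:43–68, 1970.

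[9] R. Mathias. A bound for the matrix square root with application to eigenvector perturbation. *SIAM J. Matrix Anal. Appl.*, 18:861–867, 1997.

[10] M. Mendel and A. Naor. Metric cotype. *Ann. of Math.*, 168:247–298, 2008.

[11] M.S. Narasimhan and S. Ramanan. Existence of universal connections. *Amer. J. Math.*, 83:563–572, 1961.

[12] Yu.E. Nesterov and M.J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.*, 22:1–42, 1997.

[13] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

[14] Y. Shalom. Bounded generation and Kazhdan's property (T). *Publ. Math. IHÉS*, 90:145–168, 1999.

[15] J.F. Sturm and S. Zhang. On weighted centers for semidefinite programming. Technical Report 9636/A, Econometric Institute, Erasmus University, Rotterdam, 1996.

[16] L. Tunçel. Primal-dual symmetry and scale invariance of interior-point algorithms for convex optimization. *Math. Oper. Res.*, 23:708–718, 1998.
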